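# Causal Reweighting: The Price of Hindsight in Robust Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical robust objective over an $f$-divergence ball is the payoff of an adversary who reweights a sample after seeing all of it. We ask how much of this payoff survives when each weight must be fixed as its observation arrives. For i.i.d. losses with an unknown law and the Cressie–Read divergence of order $k\ge1$, we show that the best guaranteed fraction converges to an explicit constant that does not depend on the radius. The constant is $1/e$ for the KL divergence and exactly $1/2$ for the $\chi^2$ divergence. No superlinear divergence gives less than $1/e$, and the fraction tends to one precisely when $f$ is rapidly varying.

## 1. Introduction

A deployed model meets its inputs one at a time, and so does an agent who tries to harm it by amplifying some inputs and suppressing others. Robust training models such an agent by a worst-case reweighting, chosen with the whole sample in view. In this paper we measure how much of the robust objective is due to this hindsight.

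Fix a decision $x$, and let $Z_i=\ell(x;\xi_i)\in[0,1]$ be its losses on an i.i.d. sample. Duchi & Namkoong (n.d.) study the objective

$$
g_n(Z)=\max_{p\in\mathcal P_n}\langle p,Z\rangle,\qquad
\mathcal P_n=\Big\{p\in\mathbb R_+^n:\ \sum_i p_i=1,\ \sum_i f(np_i)\le n\rho\Big\}. \tag{1}
$$

Here $\rho>0$ is fixed, and $f:\mathbb R_+\to\mathbb R$ is convex and continuous with $f(1)=0$. We assume throughout that $f$ is superlinear, meaning $f(t)/t\to\infty$. After subtracting a multiple of $t-1$, we may take $f\ge0$. The main examples are the Cressie–Read functions

$$
f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}\quad(k>1),\qquad f_1(t)=t\log t-t+1 .
$$

A *causal rule* is a Borel map $p:[0,1]^n\to\mathcal P_n$ whose $j$th coordinate depends only on the first $j$ losses. Like the maximizer in (1), it is not told the law $P$ of the losses. Randomization adds nothing, since $\mathcal P_n$ is convex. We study

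$$
\Gamma_n=\sup_{p\text{ causal}}\ \inf_{P\ne\delta_0}\ \frac{\mathbb E_P\langle p(Z),Z\rangle}{\mathbb E_P\,g_n(Z)} . \tag{2}
$$

Write $k_*=k/(k-1)$. Our main result (Theorem 1) is that for $f=f_k$ and every $\rho>0$,

$$
\Gamma_n\longrightarrow c_k:=\exp\Big(-\frac1{k_*}\int_0^1\frac{s^{-1/k}-1}{1-s}\,ds\Big), \tag{3}
$$

where $c_1:=1/e$. For example, $c_2=1/2$ and $c_3=\frac13e^{\pi/(3\sqrt3)}\approx0.610$. Theorem 2 treats general $f$.

The statistical behavior of $g_n$ is well understood. Duchi & Namkoong (2021) give minimax rates, Levy et al. (2020) bound its bias and train on $\mathbb E g_n$, and Li (2026) ties its sample complexity to the growth of $f$. In all of these works the weights are chosen in hindsight.

The closest results on (2) come from online selection. The secretary constant $1/e$ is optimal for choosing one of $n$ i.i.d. values with unknown law (Correa et al., 2019), and it is attainable for the fractional knapsack problem in random order (Klimm & Knaack, 2025). Oliveira et al. (2026) and Dütting et al. (2026) study divisible resources in the prophet model, where distributional information is available.

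We borrow the Ramsey argument of Correa et al. (2019). From Kesselheim et al. (2013) we take the device of re-solving the offline problem on each prefix and analyzing it backward in time. Our Lemma 1 is a rank-based investment problem of the kind studied by Bruss & Ferguson (2002). What is new, to our knowledge, is the question (2) and the fact that the value of this rank problem can be guaranteed for *every* loss vector, under both constraints in (1). The argument also gives the exact secretary ratio for a divisible resource with utilities of bounded elasticity (Proposition 1).

## 2. Budget Reformulation

We first view a causal rule as a way to spend the divergence budget. Let $T_n>1$ solve $f(T_n)=n\rho$. Then $T_n\to\infty$, and $T_n=o(n)$ by superlinearity. Define

$$
\varphi_n(y)=T_n^{-1}\max\{t:\ f(t)\le n\rho y\},\qquad 0\le y\le1 .
$$

This function is continuous and nondecreasing, with $\varphi_n(1)=1$. For $p\in\mathcal P_n$, the shares $y_j=f(np_j)/(n\rho)$ satisfy

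$$
\sum_jy_j\le1,\qquad np_j\le T_n\varphi_n(y_j).
$$

Now let $n$ distinct numbers arrive in uniformly random order, and let $J$ be the position of the largest. A *rank rule* chooses shares $y_j\ge0$ with $\sum_j y_j\le1$, where $y_j$ depends only on the relative order of the first $j$ numbers. Let $I_j$ indicate that the $j$th number is the largest so far. The successive relative ranks are independent, and $\mathbb P(I_j=1)=1/j$. Hence, for every bounded $\varphi$,

$$
\mathbb E\,\varphi(y_J)=\sum_{j=1}^n\frac jn\,\mathbb E[I_j\varphi(y_j)]. \tag{4}
$$

Fix $k\ge1$, with $k_*=\infty$ when $k=1$. For $t,v\ge0$, Hölder's inequality gives

$$
\max_{0\le\pi\le1}\big\{t\pi^{1/k}+v(1-\pi)^{1/k}\big\}=\|(t,v)\|_{k_*}. \tag{5}
$$

Set $V_n=0$ and

$$
V_{j-1}=\Big(1-\frac1j\Big)V_j+\frac1j\,\|(j/n,V_j)\|_{k_*}. \tag{6}
$$

Let $\pi_j$ attain (5) at $(t,v)=(j/n,V_j)$, and put

$$
m_j=\prod_{i\le j}\Big(1-\frac{1-(1-\pi_i)^{1/k}}i\Big),\qquad a_j=\pi_j^{1/k}m_{j-1}\in[0,1].
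$$

All of these numbers depend on $n$.

**Lemma 1.** *Every rank rule satisfies $\mathbb E\,y_J^{1/k}\le V_0$. Moreover, $V_0=\frac1n\sum_ja_j$, and $V_0\to c_k$ as $n\to\infty$.*

**Proof** Let $B_j=1-\sum_{i\le j}y_i$. If $I_j=1$, then (5) gives

$$
\tfrac jn y_j^{1/k}+V_jB_j^{1/k}\le B_{j-1}^{1/k}\|(j/n,V_j)\|_{k_*}.
$$

If $I_j=0$, we use $B_j\le B_{j-1}$. Since $I_j$ is independent of $B_{j-1}$,

$$
\tfrac jn\,\mathbb E[I_jy_j^{1/k}]+V_j\,\mathbb EB_j^{1/k}\le V_{j-1}\,\mathbb EB_{j-1}^{1/k}.
$$

Summing over $j$ and using (4) proves the first claim. The second follows by summing $m_{j-1}V_{j-1}-m_jV_j=a_j/n$, which is a consequence of (5) and (6).

For the limit, write (6) as $V_{j-1}-V_j=h(j/n,V_j)/n$, where

$$
h(t,v)=\frac{\|(t,v)\|_{k_*}-v}{t}\in[0,1].
$$

This is Euler's scheme for $-v'=h(t,v)$ with $v(1)=0$. It converges on $[\epsilon,1]$ because $h$ is Lipschitz on $[\epsilon,1]\times[0,1]$. On $[0,\epsilon]$, both the scheme and the solution change by at most $\epsilon+1/n$. Thus $V_0\to v(0+)$.

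The function $u=v/t$ satisfies $-tu'=\|(1,u)\|_{k_*}$ and $u(1)=0$. Therefore $u(t)\to\infty$ as $t\downarrow0$, and

$$
\log v(t)=\log u(t)-\int_0^{u(t)}\frac{dr}{\|(1,r)\|_{k_*}} .
$$

For $k=1$, the right side equals $-1$ once $u\ge1$. For $k>1$, substitute $s=r^{k_*}/(1+r^{k_*})$, and let $\sigma\to1$ be the new upper limit. The right side becomes

$$
\frac{\log\sigma}{k_*}+\frac1{k_*}\int_0^\sigma\frac{1-s^{-1/k}}{1-s}\,ds,
$$

which tends to $\log c_k$. $\square$

A causal rule sees the sizes of the losses as well as their ranks. The next lemma shows that for some law this is of no use.

**Lemma 2.** *We have $\Gamma_n\le(1+o(1))\sup\mathbb E\,\varphi_n(y_J)$, where the supremum is over rank rules.*

**Proof** Let $\kappa_n=\max_{p\in\mathcal P_n}p_1$, so that $g_n(z)\ge\kappa_n\max_iz_i$. For fixed $\epsilon\in(0,1)$, the weight $np_1=\epsilon+(1-\epsilon)T_n$ costs at most $(1-\epsilon)n\rho$. Spreading the remaining mass evenly gives $np_i=1-o(1)$ for $i>1$, at total cost $o(n)$. Hence $\kappa_n\ge(1-o(1))T_n/n$.

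Fix $n$, a causal rule $p$, and $\delta\in(0,1)$. Let $\tilde y_j$ be the share $y_j$ rounded down to a multiple of $\delta$. Color each $j$-element subset of $\{\delta,\delta^2,\dots\}$ by the list of values of $\tilde y_j$ on its $j!$ orderings.

Ramsey's theorem (Ramsey, 1930) states that any finite coloring of the $j$-element subsets of an infinite set is constant on those of some infinite subset. Applying it for $j=1,\dots,n$ gives an infinite set $H$ such that $\tilde y$ is a rank rule on sequences of distinct elements of $H$.

Let $P$ be uniform on $N$ elements of $H$, and let $D$ be the event that the losses are distinct. On $D$,

$$
\langle p,Z\rangle\le(p_J+\delta)\max_iZ_i,\qquad
p_J\le\frac{T_n}n\big(\varphi_n(\tilde y_J)+\omega_n(\delta)\big),
$$

where $\omega_n$ is the modulus of continuity of $\varphi_n$. Given the set of losses, their order is uniform. Also $\mathbb P(D^c\mid Z_i)\le n^2/N$, so

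$$
\mathbb E[\max_iZ_i;\,D^c]\le\sum_i\mathbb E[Z_i;\,D^c]\le\frac{n^3}N\,\mathbb E\max_iZ_i .
$$

Combining these bounds,

$$
\frac{\mathbb E\langle p,Z\rangle}{\mathbb Eg_n(Z)}\le
\frac1{\kappa_n}\Big[\frac{T_n}n\big(\mathbb E\varphi_n(\tilde y_J)+\omega_n(\delta)\big)+\delta+\frac{n^3}N\Big].
$$

Let $N\to\infty$ and then $\delta\to0$. $\square$

Suppose that $f$ is regularly varying with index $k\ge1$, that is, $f(\lambda t)/f(t)\to\lambda^k$ for every $\lambda>0$. This holds for $f_k$. Then $\varphi_n(y)\to y^{1/k}$ pointwise, and uniformly on $[0,1]$ by monotonicity. Lemmas 1 and 2 give

$$
\limsup_n\Gamma_n\le c_k. \tag{7}
$$

## 3. Convergence of the Causal Ratio

We now construct a rule that matches (7). We analyze it on an arbitrary vector $z\in[0,1]^n$ whose entries arrive in uniformly random order as $Z_1,\dots,Z_n$. This covers i.i.d. losses, by conditioning on their multiset. Every $o(\cdot)$ and $o_P(\cdot)$ term below is uniform in $z$.

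At time $j$, offer the entire budget to the losses seen so far:

$$
G_j=\max\Big\{\sum_{i\le j}L_iZ_i:\ L\ge0,\ \sum_{i\le j}L_i=j,\ \sum_{i\le j}f(L_i)\le n\rho\Big\}. \tag{8}
$$

Padding with ones shows that $G_j\le G_n=ng_n(z)$. Let $L^j$ be the maximizer of least Euclidean norm. It is unique, so permuting the losses permutes its coordinates. Write $\Lambda_j=L^j_j\le T_n$ for the weight that it gives to the newest loss.

Let $\mathcal G_j=\sigma(Z_{j+1},\dots,Z_n)$, so that $\mathcal G_n\subset\dots\subset\mathcal G_0$. Given $\mathcal G_j$, the multiset of the first $j$ losses is known and its order is uniform. Thus $(\Lambda_j,Z_j)$ is $\mathcal G_{j-1}$-measurable, and

$$
\mathbb E[\Phi(\Lambda_j,Z_j)\mid\mathcal G_j]=\frac1j\sum_{i\le j}\Phi(L_i^j,Z_i) \tag{9}
$$

for any function $\Phi$ determined by $\mathcal G_j$. In particular, $\mathbb E\Lambda_j=1$ and $\mathbb E\Lambda_j^2\le T_n=o(n)$.

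**Lemma 3.** *Suppose that $X_j$ is $\mathcal G_{j-1}$-measurable, $\mathbb E[X_j\mid\mathcal G_j]\le0$, and $\max_j\mathbb EX_j^2=o(n)$. Then $\max_{r\le s}\sum_{j=r}^sX_j\le o_P(n)$.*

**Proof** In reverse order, the variables $X_j-\mathbb E[X_j\mid\mathcal G_j]$ are martingale differences with total variance $o(n^2)$. By Doob's inequality, their largest absolute partial sum is $o_P(n)$. A sum over an interval is a difference of two partial sums. $\square$

**Lemma 4.** *For fixed $\epsilon>0$, we have $\mathbb EG_j/j\ge(1-o(1))\,g_n(z)$ uniformly over $j\ge\epsilon n$.*

**Proof** Let $\bar L$ be the average of $L^n_1,\dots,L^n_j$. These weights are a sample without replacement, so $\bar L$ has mean one and variance at most $T_n/j=o(1)$. Fix $\delta\in(0,1)$ and set

$$
\zeta=1+(1-\delta)(1-\bar L)/\delta,\qquad L_i=(1-\delta)L_i^n+\delta\zeta\quad(i\le j).
$$

The $L_i$ have average one. With probability $1-o(1)$, we have $\zeta\ge0$ and $f(\zeta)\le\rho$. On this event $L$ is feasible in (8) by convexity, so $G_j\ge(1-\delta)S$, where $S=\sum_{i\le j}L^n_iZ_i$.

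Since $\mathbb ES=jg_n(z)$ and $0\le S\le ng_n(z)$, we obtain $\mathbb EG_j\ge(1-\delta)(j-o(n))g_n(z)$. Finally, $\delta$ is arbitrary. $\square$

The rule must scale the weights $L^j$ down in order to save budget. Multiplying by $\theta$ changes their total mass, and mixing with uniform weights may save too little when $k>2$. We instead restore the mass by raising the smallest weights.

Given $L\in\mathbb R_+^j$ with average one and $\theta\in[0,1]$, define the *shrinkage*

$$
W_i=\max\{\theta L_i,\tau\},
$$

where $\tau\in[0,1]$ is the largest number for which $W$ has average one. Such a $\tau$ exists by continuity.

**Lemma 5.** *For $f=f_k$ with $k\ge1$,*

$$
\sum_if(W_i)\le\theta^k\sum_if(L_i)\qquad\text{and}\qquad|f(W_i)-\theta^kf(L_i)|\le2+L_i .
$$

**Proof** The vector $W$ does not depend on $k$, so we may assume $k>1$ and obtain $k=1$ as a limit. Let $F(s)$ be the fraction of indices with $\theta L_i\le s$, and put

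$$
M(s)=\frac1j\sum_i\max\{\theta L_i,s\}=\theta+\int_0^sF(r)\,dr .
$$

Then $M(s)\ge s$ and $M(\tau)=1$. Hence

$$
\frac1j\sum_i\big(W_i^k-\theta^kL_i^k\big)=\int_0^\tau ks^{k-1}F(s)\,ds
\le\int_0^\tau kM(s)^{k-1}M'(s)\,ds=1-\theta^k .
$$

As $W$ and $L$ both have average one, this is the first claim.

For the second, use the identity

$$
f(\theta t)-\theta^kf(t)=\frac{1-\theta^k}k-\frac{\theta-\theta^k}{k-1}\,t,
$$

in which both fractions lie in $[0,1]$. If $W_i\ne\theta L_i$, then both numbers lie in $[0,1]$, where $0\le f\le1$. Thus $|f(W_i)-f(\theta L_i)|\le1$. $\square$

We can now define the rule. Fix $\epsilon\in(0,1/4)$ and set $b_0=1$. At time $j$, do the following.

1. Let $\beta_j$ be $(1-\epsilon)b_{j-1}^{1/k}$, rounded down to a multiple of $\epsilon$. Put $\theta_j=\beta_j\pi_j^{1/k}$.
2. Let the *proposal* $w_j$ be the last coordinate of the shrinkage of $L^j$ at level $\theta_j$.
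3. Put $s_j=f(\Lambda_j)/(n\rho)\in[0,1]$ and $b_j=b_{j-1}(1-\pi_js_j)$.
4. Set $p_j=w_j/n$ if $j\le(1-\epsilon)n$ and if spreading the remaining mass evenly over positions $j+1,\dots,n$ would then give a point of $\mathcal P_n$. Otherwise *stop*, and spread the remaining mass evenly over positions $j,\dots,n$.

The uniform vector lies in $\mathcal P_n$, so by induction the output always lies in $\mathcal P_n$. The rule is deterministic and causal.

**Theorem 1.** *Let $f=f_k$ with $k\ge1$, and let $\rho>0$. Uniformly over $z\in[0,1]^n$ presented in random order, the rule above satisfies*

$$
\mathbb E\langle p,Z\rangle\ge(c_k-4\epsilon-o(1))\,g_n(z).
$$

*Consequently $\Gamma_n\to c_k$.*

**Proof** For the analysis, define the proposals at all times, whether or not the rule has stopped.

*Step 1: the rule rarely stops early.* By telescoping,

$$
\sum_j\theta_j^kf(\Lambda_j)\le(1-\epsilon)n\rho\sum_j(b_{j-1}-b_j)\le(1-\epsilon)n\rho. \tag{10}
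$$

For a fixed multiple $\beta\in[0,1]$ of $\epsilon$, let $w_j(\beta)$ be the proposal that would result from $\beta_j=\beta$. Its threshold $\tau$ is $\mathcal G_j$-measurable. Consider the three sequences

$$
w_j(\beta)-1,\qquad 1-w_j(\beta),\qquad f(w_j(\beta))-\beta^k\pi_jf(\Lambda_j).
$$

Each term is $\mathcal G_{j-1}$-measurable. By (9) and Lemma 5, it has nonpositive mean given $\mathcal G_j$ and absolute value at most $2+\Lambda_j$. So Lemma 3 applies to all three sequences, for each of the finitely many values of $\beta$.

The actual sequence $\beta_j$ is nonincreasing, so it is constant on each of at most $1+1/\epsilon$ intervals that partition time. Summing over these intervals and using (10) gives

$$
\max_j\Big|\sum_{i\le j}(w_i-1)\Big|=o_P(n),\qquad
\sum_{i\le n}f(w_i)\le(1-\epsilon)n\rho+o_P(n).
$$

Uniformly over $j\le(1-\epsilon)n$, the even completion therefore has $np_i=1+o_P(1)$ for $i>j$, and costs $o_P(n)$. Let $A$ be the event that every proposal up to time $(1-\epsilon)n$ is accepted. We have shown that $\mathbb P(A)=1-o(1)$.

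*Step 2: enough budget remains.* We claim that

$$
\mathbb E[b_j^{1/k}\mid\mathcal G_j]\ge m_j. \tag{11}
$$

This is clear for $j=0$. The variable $s_j$ is $\mathcal G_{j-1}$-measurable. By induction and the concavity of $s\mapsto(1-\pi_js)^{1/k}$,

$$
\mathbb E[b_j^{1/k}\mid\mathcal G_{j-1}]\ge m_{j-1}(1-\pi_js_j)^{1/k}
\ge m_{j-1}\Big(1-s_j\big(1-(1-\pi_j)^{1/k}\big)\Big).
$$

By (9), $\mathbb E[s_j\mid\mathcal G_j]\le1/j$, which proves (11). Since $\beta_j\ge b_{j-1}^{1/k}-2\epsilon$, it follows that

$$
\mathbb E[\theta_j\mid\mathcal G_{j-1}]\ge(a_j-2\epsilon)_+ .
$$

*Step 3: the payoff.* Put $Y_j=\Lambda_jZ_j$ and $X=\sum_j\theta_jY_j$. In this step, all sums run over $\epsilon n<j\le(1-\epsilon)n$. Since $w_j\ge\theta_j\Lambda_j$, we have $n\langle p,Z\rangle\ge X$ on $A$.

The variable $Y_j$ is $\mathcal G_{j-1}$-measurable, and $\mathbb E[Y_j\mid\mathcal G_j]=G_j/j$. Step 2 and Lemmas 1 and 4 give

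$$
\mathbb EX\ge\sum_j(a_j-2\epsilon)_+\frac{\mathbb EG_j}j\ge(c_k-4\epsilon-o(1))\,G_n .
$$

It remains to discard the contribution of $A^c$. We have $Y_j\le G_n$ and $\mathbb E[Y_j\mid\mathcal G_j]\le G_n/(\epsilon n)$. Also, $Y_j$ is $\mathcal G_i$-measurable for $i<j$. Expanding the square gives

$$
\mathbb EX^2\le\mathbb E\Big(\sum_jY_j\Big)^2\le(\epsilon^{-1}+\epsilon^{-2})\,G_n^2 .
$$

By the Cauchy–Schwarz inequality, $\mathbb E[X;A^c]=o(1)\,G_n$. This proves the guarantee. Letting $\epsilon\downarrow0$ and using (7) gives $\Gamma_n\to c_k$. $\square$

For the $\chi^2$ divergence the schedule is elementary. The differential equation in Lemma 1 has the solution $v(t)=(1-t^2)/2$, and $\pi_j\to4t^2/(1+t^2)^2$ when $j/n\to t$.

Without the constraint on total mass, the same argument is exact for every $n$.

**Proposition 1.** *Let $n$ agents have continuous utilities $U_i:[0,1]\to\mathbb R_+$ satisfying $U_i(\lambda y)\ge\lambda^{1/k}U_i(y)$ for $\lambda\in[0,1]$. They arrive in uniformly random order. Each reveals its utility and irrevocably receives a share of one unit of resource. The best fraction of the optimal total utility $\mathrm{OPT}$ that can be guaranteed in expectation is exactly $V_0$.*

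**Proof** At time $j$, choose an optimal division of the whole unit among the first $j$ agents, without regard to their order. Break ties using independent random labels. Let $s_j$ be the newest agent's share in this division. Give that agent $b_{j-1}\pi_js_j$, and update $b_j$ as before.

Let $\mathcal G_j$ record the labels and the agents who arrive after time $j$. Then (11) holds with the same proof. Restricting a global optimum to the first $j$ agents shows that the newest agent's expected utility at $s_j$ is at least $\mathrm{OPT}/n$. The expected total utility is therefore at least $\sum_ja_j\,\mathrm{OPT}/n=V_0\,\mathrm{OPT}$.

For the converse, take $U_i(y)=z_iy^{1/k}$. By concavity, we may replace a randomized rule by its mean. Construct $H$ as in Lemma 2, and let the $z_i$ be distinct elements of $H$. By Lemma 1, the expected utility is at most $(V_0+\delta^{1/k}+n\delta)\max_iz_i$, while $\mathrm{OPT}\ge\max_iz_i$. Let $\delta\to0$. $\square$

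## 4. Other Divergences

The constants $c_k$ run from $1/e$ at $k=1$ to $1$ as $k\to\infty$. We now show that $1/e$ is a lower bound for every superlinear divergence, and we characterize those for which the limit is $1$. Call $f$ *rapidly varying* if $f(\lambda t)/f(t)\to0$ as $t\to\infty$ for every $\lambda\in(0,1)$. An example is $f(t)=e^{t-1}-t$.

**Theorem 2.** *Let $f$ be superlinear and let $\rho>0$.*

*(a) We have $\liminf_n\Gamma_n\ge1/e$. If $f$ is regularly varying with index one, then $\Gamma_n\to1/e$.*

*(b) We have $\Gamma_n\to1$ if and only if $f$ is rapidly varying.*

**Proof** (a) Run the rule of Section 3 with the schedule $\pi_j$ for $k=1$ and with the shrinkage $W_i=\theta L_i+1-\theta$. This vector has average one and dominates $\theta L$. Convexity gives $f(W_i)\le\theta f(L_i)$ term by term, so the third sequence in Step 1 is not needed. The rest of the proof is unchanged. The second assertion follows from (7).

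(b) Suppose first that $f$ is rapidly varying. For every fixed $\delta\in(0,1)$,

$$
\max_{0\le t\le T_n}f\big((1-\delta)t+\delta\big)=o(n). \tag{12}
$$

Replace the budget $n\rho$ in (8) by $j\rho$, and redefine $G_j$, $L^j$ and $\Lambda_j$ accordingly. We still have $G_j\le G_n=ng_n(z)$.

Lemma 4 also remains true. To see this, begin its proof from the weights $(1-\delta)L_i^n+\delta$. Their costs have average at most $(1-\delta)\rho$, and maximum $o(n)$ by (12). By Chebyshev's inequality, the first $j$ costs sum to at most $j\rho$ with probability $1-o(1)$. The correction by $\zeta$ then gives a feasible vector, and the factor $1-\delta$ in that proof becomes $(1-\delta)^2$.

Now propose $w_j=(1-\epsilon)\Lambda_j+\epsilon$, with the same stopping device as before. By (9) and (12), Lemma 3 applies to $\pm(w_j-1)$ and to $f(w_j)-(1-\epsilon)\rho$. Hence $\mathbb P(A)=1-o(1)$. Step 3 with $\theta_j=1-\epsilon$ gives a payoff of at least

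$$
\big((1-\epsilon)(1-2\epsilon)-o(1)\big)\,g_n(z).
$$

Thus $\Gamma_n\to1$.

Conversely, suppose that $f$ is not rapidly varying. Then there are $\lambda\in(0,1)$, $\alpha>0$ and $t_i\to\infty$ with $f(\lambda t_i)\ge2\alpha f(t_i)$. Along the sequence $n=\lceil f(t_i)/\rho\rceil$ we have $T_n\ge t_i$, and eventually $f(\lambda T_n)\ge\alpha n\rho$. So $\varphi_n(y)\le\lambda$ whenever $y<\alpha$.

A rank rule gives a share of at least $\alpha$ to at most $1/\alpha$ positions. By (4),

$$
\mathbb P(y_J<\alpha)\ge\frac12\,\mathbb P\Big(\sum_{j>n/2}I_j>1/\alpha\Big).
$$

The sum converges in law to a Poisson variable with mean $\log2$, so the right side has a positive limit. Since

$$
\mathbb E\varphi_n(y_J)\le1-(1-\lambda)\,\mathbb P(y_J<\alpha),
$$

Lemma 2 bounds $\Gamma_n$ away from one along this sequence. $\square$

## 5. Conclusion

We have determined how much of the empirical Cressie–Read objective an adversary can realize in real time without knowing the data distribution. For the $\chi^2$ ball of any fixed radius, one rule asymptotically realizes half of the expected objective for every decision and every law, and no rule guarantees more.

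The guarantee is a worst-case one. The hard laws in Lemma 2 depend on $n$ and on the rule, and a single loss dominates each of their typical samples. We have not determined the limit of $\Gamma_n$ for a general regularly varying $f$ of index $k>1$, where our bounds are $1/e$ and $c_k$. We also leave open the optimal ratio for a causal adversary who knows the law.

## References

Bruss, F. T. and Ferguson, T. S. High-risk and competitive investment models. *Annals of Applied Probability*, 12(4), 2002.

Correa, J., Dütting, P., Fischer, F., and Schewior, K. Prophet inequalities for i.i.d. random variables from an unknown distribution. In *ACM Conference on Economics and Computation*, 2019.

Duchi, J. C. and Namkoong, H. Robust stochastic optimization: Learning the tails. Manuscript, Stanford University, n.d.

Duchi, J. C. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49(3), 2021.

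Dütting, P., Feldman, M., and Molina, M. Fair prophets. arXiv:2609.21826, 2026.

Kesselheim, T., Radke, K., Tönnis, A., and Vöcking, B. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In *European Symposium on Algorithms*, 2013.

Klimm, M. and Knaack, M. Generalized assignment and knapsack problems in the random-order model. In *Integer Programming and Combinatorial Optimization*, 2025.

Levy, D., Carmon, Y., Duchi, J. C., and Sidford, A. Large-scale methods for distributionally robust optimization. In *Advances in Neural Information Processing Systems*, 2020.

Li, Y. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

Oliveira, T., Singh, M., and Singla, S. Philosopher and prophet inequalities for divisible items. arXiv:2607.11742, 2026.

Ramsey, F. P. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30, 1930.
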